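# Stochastic Tracking of Drifting Nonlinear Fixed Points under Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation can follow the fixed point of a changing map from noisy evaluations. Khodadadian (2026) bounded its cumulative squared error when the noise satisfies only a covariance condition, provided that the maps are deterministic and affine. We remove both restrictions. Our tracker couples its iterate to logarithmically many moving averages and uses one evaluation per round. For arbitrary contractions, which may be random and may depend on the noise, it satisfies the affine bound up to constants and a factor $O(\log^2(2/\kappa))$ in the noise term, where $1-\kappa$ is the contraction factor. The logarithm disappears for deterministic affine maps and for martingale noise. In general it cannot be avoided: we prove a matching lower bound for all randomized online algorithms, using deterministic maps and bounded noise that does not depend on the queries. This determines the dimension-free minimax error for nonlinear contractions, up to universal constants, throughout the range in which matching bounds were known for affine maps. The usual constant-stepsize iteration loses a factor $\kappa^{-1/2}$ in the noise term, and we show that this loss is sharp.

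## 1 Introduction

A learner in a changing environment must often keep a fixed point up to date. In policy evaluation the underlying map is affine. In optimal stopping, constrained optimization and equilibrium computation it is nonlinear. The map may also be random, for example when it depends on a policy learned from the same data.

Observation errors in such problems can depend on one another in ways that are hard to model. Khodadadian (2026, Section 4.1) showed that, for deterministic affine contractions, a bound on their covariance is enough. The iteration

$$x_{t+1}=(1-\eta)x_t+\eta\widehat F_t(x_t) \tag{1}$$

then satisfies, for every $\eta\in(0,1]$,

$$\sum_{t=1}^T\mathbb E\|x_t-x_t^*\|^2\le \frac{\|x_1-x_1^*\|^2}{\eta\kappa}+\frac{\eta\tau\sigma^2T}{\kappa(2-\eta\kappa)}+\frac{W_T}{\eta^2\kappa^2}. \tag{2}$$

Here $\sigma^2$ is the noise level, $\tau$ measures temporal correlation, and $W_T$ is the sum of squared increments of the fixed points $x_t^*$.

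The proof of (2) writes the stochastic error as a linear combination of noise vectors with deterministic coefficients. For a nonlinear map, these coefficients depend on the noise, and the covariance condition no longer applies to them. We show that (2) is then false, and we determine what can be achieved in its place.

**Our contributions.**

1. **A tracking bound for all contractions.** A modification of (1) satisfies (2) for nonlinear and random maps, up to constants and a squared logarithm in the noise term. In the setting of (2), the same algorithm loses only constants (Theorem 3).

2. **The minimax error.** After tuning, our bound exceeds the affine rate $(\tau\sigma^2T)^{2/3}W_T^{1/3}\kappa^{-4/3}$ by the $4/3$ power of a logarithm. This factor is necessary for every online algorithm (Theorem 5 and Corollary 6).

3. **The error of the unmodified iteration.** For nonlinear contractions, the worst-case noise term of (1) has order $\eta\tau\sigma^2T\kappa^{-3/2}$ (Proposition 7).

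We review earlier work in Section 2 and define the model in Section 3. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Related work

**Tracking.** Hadiji, Sachs and Guzmán (2024) obtain the initialization and movement terms of (2) for exact contractive updates. Cutler, Drusvyatskiy and Harchaoui (2023) prove a three-term bound for drifting strongly convex objectives with martingale-difference noise. Bastianello et al. (2024) allow general operators and biased errors. Their bounds use the size of each error and do not gain from cancellation across rounds. The closest work is Khodadadian (2026), from which we take the noise assumption, the objective and the use of triangular target profiles in lower bounds.

**Dependent noise.** Koloskova et al. (2023) and Choquette-Choo et al. (2024) analyze gradient descent with linearly correlated Gaussian noise. Chandak et al. (2026) treat heavy-tailed and long-range dependent noise. In these works the target is fixed. Our Lemma 8 is a variant of the noise-averaging argument used by Chandak (2025).

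**Techniques.** Coupling an iterate to its moving average appears in elastic averaging (Zhang, Choromanska and LeCun, 2015). Several anchors with geometrically increasing weights appear in recursive regularization (Allen-Zhu, 2018). Our decomposition over time scales resembles the proof of the Rademacher–Menshov inequality.

The lower bound rests on the classical fact that truncating the Hilbert kernel to one side costs a logarithm (Kwapień and Pełczyński, 1970). It hides directions by a random rotation and neutralizes very large queries, following Woodworth and Srebro (2016) and Carmon et al. (2020).

## 3 Problem formulation

Fix a horizon $T\ge2$ and an inner-product norm on $\mathbb R^d$. Round $t$ has a map $F_t:\mathbb R^d\to\mathbb R^d$ and a target $x_t^*$.

**Assumption 1 (Contraction toward the target).** For some $\kappa\in(0,1]$,
$$\|F_t(x)-x_t^*\|\le(1-\kappa)\|x-x_t^*\|\qquad\text{for all }x\text{ and }t.$$

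Every $(1-\kappa)$-Lipschitz map satisfies this condition at its fixed point. The maps and targets may be random. Apart from measurability, we place no restriction on how they depend on the iterates or on the noise.

**Observations.** The learner chooses $x_t$ from past observations. For $t<T$, it then receives
$$\widehat F_t(x_t)=F_t(x_t)+\xi_{t+1}.$$

**Assumption 2 (Covariance condition; Khodadadian, 2026).** There are $\sigma^2\ge0$ and $\tau\ge1$ such that $\mathbb E\xi_t=0$, $\mathbb E\|\xi_t\|^2\le\sigma^2$, and
$$\mathbb E\Big\|\sum_{t=2}^TC_t\xi_t\Big\|^2\le\tau\sigma^2\sum_{t=2}^T\|C_t\|_{\rm op}^2$$
for all deterministic matrices $C_t$.

This assumption does not imply mixing. A single noise vector may determine all later ones.

**Tracking objective.** Write
$$\mathcal E_T=\sum_{t=1}^T\mathbb E\|x_t-x_t^*\|^2,\qquad D^2=\mathbb E\|x_1-x_1^*\|^2,\qquad W_T=\sum_{t=1}^{T-1}\mathbb E\|x_{t+1}^*-x_t^*\|^2.$$
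We assume that $D$ and $W_T$ are finite, and we seek bounds on $\mathcal E_T$.

## 4 Main results

### 4.1 Finite-time tracking bound

Choose a stepsize $\eta\in(0,1/4]$ and an integer $J\ge1$ with

$$\min\Big\{\frac1\kappa,\frac1{\eta\kappa\tau}\Big\}\le2^J\le\frac2\kappa. \tag{3}$$

The choice $J=1+\lfloor\log_2(1/\kappa)\rfloor$ always qualifies and does not use $\tau$. For $j=1,\dots,J$, set $a_j=2^{j-1}\eta\kappa$ and $z_{1,j}=x_1$. Our tracker is

$$\begin{aligned}
x_{t+1}&=(1-\eta)x_t+\eta\widehat F_t(x_t)-\frac1J\sum_{j=1}^Ja_j(x_t-z_{t,j}),\\
z_{t+1,j}&=(1-a_j)z_{t,j}+a_jx_t .
\end{aligned} \tag{4}$$

The anchor $z_{t,j}$ averages roughly the last $1/a_j$ iterates, and its pull damps oscillations on that time scale. Because the anchors have total weight one, they slow the response to drift by only a constant factor.

**Theorem 3 (Cumulative tracking error for general contractions).** Under Assumptions 1 and 2, the iteration (4) satisfies

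$$\boxed{\;\mathcal E_T\le\frac{6D^2}{\eta\kappa}+\frac{8L^2\eta\tau\sigma^2T}{\kappa}+\frac{50W_T}{\eta^2\kappa^2}\;} \tag{5}$$

with $L=J+4\le5+\log_2(1/\kappa)$. The same iteration satisfies (5) with $L=1$ in each of the following cases.

- **(a)** The maps are affine, and the maps and $x_1$ are deterministic.
- **(b)** The sequence $(F_t,x_t^*,x_t,\xi_t)$ is adapted to a filtration $(\mathcal F_t)$ with $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0$.

Case (a), run with stepsize $\eta/4$, recovers (2) up to universal constants for every $\eta\in(0,1]$. The general statement uses Assumption 2 only for scalar $C_t$, and it does not use centering.

To tune the stepsize, let $\sigma>0$ and let $W>0$ be a variation budget. Define

$$N_0=\Big(\frac{\tau\sigma^2T}{\kappa^2W}\Big)^{1/3},\qquad \Gamma=\min\Big\{\frac1\kappa,\frac{N_0}\tau\Big\},\qquad \ell=\log(e\Gamma).$$

Up to a constant, $N_0$ is the averaging time of the tuned affine tracker. The affine rate is
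$$WN_0^2=\frac{(\tau\sigma^2T)^{2/3}W^{1/3}}{\kappa^{4/3}}.$$

**Corollary 4 (Tuned stepsize).** Under Assumptions 1 and 2, suppose $x_1=x_1^*$, $W_T\le W$ and $N_0\ge\max\{\tau,1/\kappa\}$. With $\eta=1/(4\kappa\ell^{2/3}N_0)$ and the smallest $J$ allowed by (3),
$$\mathcal E_T\le900\,\ell^{4/3}\,WN_0^2 .$$

### 4.2 The cost of nonlinearity

The next result applies to a stronger learner. It knows all parameters and the initial target, and it may be randomized. In each round it may evaluate $F_t(\cdot)+\xi_{t+1}$ at $q$ adaptively chosen points, which need not equal its estimate.

**Theorem 5 (Lower bound for nonlinear contractions).** There are universal constants $c,\Gamma_0>0$ with the following property. Suppose $\Gamma\ge\Gamma_0$ and $N_0\le T$, and fix $q\ge1$. In every sufficiently large dimension, each learner has
$$\mathcal E_T\ge c\min\{WT^2,\ \ell^{4/3}WN_0^2\}$$
on some instance such that:

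- the maps are deterministic and $(1-\kappa)$-Lipschitz, with $x_1^*=0$ and $W_T\le W$;
- the noise is drawn in advance, independently of the learner's randomness, and it satisfies Assumption 2 and $\|\xi_t\|\le\sigma$.

Let $\mathcal R$ be the minimax value of $\mathcal E_T$ with one query per round, maximized over the dimension. The instances are the deterministic $(1-\kappa)$-Lipschitz sequences with $x_1^*=0$ and $W_T\le W$, together with noise that is drawn in advance and satisfies Assumption 2.

**Corollary 6 (Minimax tracking error).** Suppose

$$T\ge16,\qquad \max\{128\tau^3,\,2\kappa^{-3}\}\le N_0^3\le T^3/4. \tag{6}$$

Then, up to universal constants,

$$\mathcal R\asymp\min\Big\{WT^2,\ \ \frac{(\tau\sigma^2T)^{2/3}W^{1/3}}{\kappa^{4/3}}\,\log^{4/3}\Big(e\min\Big\{\frac1\kappa,\frac{N_0}{\tau}\Big\}\Big)\Big\}.$$

Condition (6) is the matching range of Khodadadian (2026, Section 4.3), rewritten in terms of $N_0$. For affine maps, the minimax error on this range has order $WN_0^2$. The term $WT^2$ is achieved by always predicting the initial target.

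### 4.3 The iteration without anchors

**Proposition 7 (Sharp noise term of the usual iteration).** Let $\eta\in(0,1/2]$.

**(a)** Under Assumptions 1 and 2, iteration (1) satisfies
$$\mathcal E_T\le\frac{4D^2}{\eta\kappa}+\frac{32\eta\tau\sigma^2T}{\kappa^{3/2}}+\frac{10W_T}{\eta^2\kappa^2}.$$

**(b)** Suppose $\kappa\le1/4$, $\tau\eta\sqrt\kappa\le1$ and $T\ge2/(\eta\kappa)$. There are a deterministic, time-invariant $(1-\kappa)$-Lipschitz map and a noise sequence satisfying Assumption 2 for which iteration (1), started at the fixed point, has
$$\mathcal E_T\ge\frac{\eta\tau\sigma^2T}{630\,\kappa^{3/2}}.$$

Part (b) includes $\tau=1$. Thus (2) fails by a power of $1/\kappa$ even for a fixed nonlinear map and uncorrelated noise.

### 4.4 Applications and extensions

Let the transition matrices $P_t$ share a positive invariant distribution $\mu$. For rewards $r_t$ and stopping payoffs $s_t$, the optimal-stopping operator
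$$v\mapsto r_t+\gamma P_t\max\{v,s_t\}$$
is a $\gamma$-contraction in $L_2(\mu)$ (Tsitsiklis and Van Roy, 1999). Indeed, both $P_t$ and the coordinatewise maximum are nonexpansive in that norm. Theorem 3 therefore applies with $\kappa=1-\gamma$ whenever the evaluation errors satisfy Assumption 2. Here, and in policy evaluation, the rewards and kernels may react to earlier observations as long as $\mu$ remains invariant.

## 5 Discussion and comparison with prior work

The table lists the factor that multiplies $\eta\tau\sigma^2T/\kappa$ in each guarantee, with constants omitted.

| Result | Maps | Noise | Factor |
|---|---|---|---|
| Cutler et al. (2023) | proximal gradient steps | martingale differences | $1$ |
| Khodadadian (2026) | deterministic, affine | Assumption 2 | $1$ |
| Proposition 7, iteration (1) | any contractions | Assumption 2 | $\kappa^{-1/2}$ |
| Theorem 3, iteration (4) | any contractions | Assumption 2 | $\log^2(2/\kappa)$ |
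| Theorem 3(a), iteration (4) | deterministic, affine | Assumption 2 | $1$ |

Our numerical constants are larger than those in (2), and the anchors require a lower bound on $\kappa$. The tuned stepsize uses $W$ and the noise parameters.

Theorem 5 concerns online learners and uses very high dimension and non-Gaussian noise. We do not determine whether the logarithm is necessary in fixed dimension, or for deterministic maps with Gaussian noise.

## Appendix roadmap

Appendix A contains three lemmas. Appendix B proves Theorem 3 and Corollary 4. Appendix C proves Theorem 5 and Corollary 6. Appendix D treats the iteration without anchors. Throughout, $\Lambda=\tau\sigma^2T$ and $a=\eta\kappa$.

## A Preliminary lemmas

The first lemma bounds the correlation between the noise and a filtered sequence. It requires no independence or adaptedness.

**Lemma 8 (Noise at one time scale).** Let $\alpha\in(0,1]$ and $c\ge0$. Suppose square-integrable random vectors satisfy
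$$v_{t+1}=(1-\alpha)v_t+f_t+c\,\xi_{t+1},\qquad t<T.$$
Under Assumption 2,
$$\mathbb E\sum_{t=2}^T\langle\xi_t,v_t\rangle\le\sqrt\Lambda\Big(\mathbb E\|v_1\|^2+\frac1\alpha\sum_{t=1}^{T-1}\mathbb E\|f_t\|^2\Big)^{1/2}+c\Lambda .$$

*Proof.* Put $r=1-\alpha$, $m_t=\sum_{s=t}^Tr^{s-t}\xi_s$, and
$$V=\|m_2\|^2+(1-r^2)\sum_{t=3}^T\|m_t\|^2 .$$
For every $s\ge2$, we have $r^{2(s-2)}+(1-r^2)\sum_{t=3}^sr^{2(s-t)}=1$. Expanding $V$ with this identity gives
$$V=\sum_{s,t=2}^Tr^{|s-t|}\langle\xi_s,\xi_t\rangle .$$
Applying Assumption 2 to each $m_t$ and using the same identity gives $\mathbb EV\le\Lambda$.

First let $c=0$. Unrolling the recursion and applying Cauchy–Schwarz,
$$\sum_{t=2}^T\langle\xi_t,v_t\rangle=\langle m_2,v_2\rangle+\sum_{t=2}^{T-1}\langle m_{t+1},f_t\rangle\le\sqrt V\Big(\|v_2\|^2+\sum_{t=2}^{T-1}\frac{\|f_t\|^2}{1-r^2}\Big)^{1/2}.$$
Now $\|v_2\|^2\le\|v_1\|^2+\|f_1\|^2/(1-r^2)$ and $1-r^2\ge\alpha$. Taking expectations and applying Cauchy–Schwarz again proves this case.

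For general $c$, the vector $v_t$ has the additional part $c\sum_{s=2}^tr^{t-s}\xi_s$. This part contributes $\frac c2\big(V+\sum_t\|\xi_t\|^2\big)$, whose expectation is at most $c\Lambda$. ∎

For $X=(e,y_1,\dots,y_J)\in(\mathbb R^d)^{J+1}$, define the inner-product norm
$$|X|^2=\|e\|^2+\frac1J\sum_j\|y_j\|^2.$$

**Lemma 9 (One-step dissipation).** Let $\eta\le1/4$, let (3) hold, and suppose $\|e-g\|\le(1-\kappa)\|e\|$. Put
$$\delta_j=e-y_j,\qquad \bar\delta=\frac1J\sum_ja_j\delta_j,\qquad B=\frac1J\sum_ja_j\|\delta_j\|^2,$$
$$Q=a\|e\|^2+\frac\eta2\|g\|^2+B,\qquad X^+=\big(e-\eta g-\bar\delta,\ (y_j+a_j\delta_j)_j\big).$$
Then
$$|X^+|^2\le|X|^2-Q,\qquad a|X|^2\le3Q,\qquad\|\eta g+\bar\delta\|^2\le3\eta Q.$$

*Proof.* Squaring the hypothesis gives

$$2\langle g,e\rangle\ge\|g\|^2+\kappa\|e\|^2. \tag{7}$$

By (3), $a\le a_j\le\eta$. Hence $\|\bar\delta\|^2\le J^{-1}\sum_ja_j^2\|\delta_j\|^2\le\eta B$. Expanding the norm,
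$$\begin{aligned}|X^+|^2&=|X|^2-2\eta\langle g,e\rangle-2B+\|\eta g+\bar\delta\|^2+\frac1J\sum_ja_j^2\|\delta_j\|^2\\&\le|X|^2-a\|e\|^2-(\eta-2\eta^2)\|g\|^2-(2-3\eta)B.\end{aligned}$$
Since $\eta\le1/4$, this proves the first inequality. The second follows from $\|y_j\|^2\le2\|e\|^2+2\|\delta_j\|^2$ and $a\le a_j$. For the third, Cauchy–Schwarz gives
$$\big(\eta\|g\|+\sqrt{\eta B}\big)^2\le3\eta\Big(\frac\eta2\|g\|^2+B\Big). \qquad ∎$$

Both lower bounds use the following classical construction (see Wootters and Fields, 1989).

**Lemma 10 (Nearly orthogonal bases).** For every integer $M\ge1$ and every $\varepsilon>0$, there are an integer $p$ and orthonormal bases $(v_{k,j})_{0\le j<p}$ of $\mathbb C^p$, indexed by $0\le k<M$, such that
$$|\langle v_{k,j},v_{k',j'}\rangle|\le\varepsilon\qquad\text{whenever }(k,j)\ne(k',j').$$

*Proof.* Take an odd prime $p\ge\max\{M,\varepsilon^{-2}\}$ and set
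$$v_{k,j}=p^{-1/2}\big(e^{2\pi i(ks^2+js)/p}\big)_{s=0}^{p-1}.$$
For fixed $k$, these vectors are orthonormal. For $k\ne k'$, the inner product is a normalized quadratic Gauss sum and has modulus $p^{-1/2}$. ∎

## B Proof of the tracking upper bound

**Proof of Theorem 3.** Define
$$e_t=x_t-x_t^*,\qquad y_{t,j}=z_{t,j}-x_t^*,\qquad g_t=x_t-F_t(x_t),\qquad\Delta_t=x_{t+1}^*-x_t^*.$$
By Assumption 1, Lemma 9 applies to $X_t=(e_t,(y_{t,j})_j)$ and $g_t$. We add a subscript $t$ to its notation. The update (4) becomes

$$X_{t+1}=X_t^++(\eta\xi_{t+1},0,\dots,0)-(\Delta_t,\dots,\Delta_t). \tag{8}$$

By induction, each $X_t$ is square integrable. Thus $S=\sum_{t=1}^T\mathbb EQ_t$ is finite. Since $\mathcal E_T\le S/a$, it suffices to bound $S$.

*Energy inequality.* Apply $|Y+Z|^2\le|Y|^2+2\langle Z,Y+Z\rangle$ to (8) with $Y=X_t^+$. By Lemma 9,
$$|X_{t+1}|^2\le|X_t|^2-Q_t+2\eta\langle\xi_{t+1},e_{t+1}\rangle+2\sqrt2\,\|\Delta_t\|\,|X_{t+1}|.$$
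Sum over $t<T$ and take expectations. Using $Q_T\le|X_T|^2$, $\mathbb E|X_1|^2=2D^2$ and $\sum_t\mathbb E|X_t|^2\le3S/a$, we obtain

$$S\le2D^2+2\sqrt{6W_TS/a}+2\eta\,\Xi,\qquad \Xi:=\mathbb E\sum_{t=2}^T\langle\xi_t,e_t\rangle. \tag{9}$$

*Decomposition over time scales.* Write
$$e_t=y_{t,1}+\sum_{j=1}^{J-1}(z_{t,j+1}-z_{t,j})+\delta_{t,J}.$$
We bound the contribution of each part to $\Xi$.

The slowest part satisfies $y_{t+1,1}=(1-a)y_{t,1}+ae_t-\Delta_t$. By Lemma 8, it contributes at most
$$\sqrt\Lambda\big(D+\sqrt S+\sqrt{W_T/a}\big).$$

For $j<J$, the difference $v_t=z_{t,j+1}-z_{t,j}=\delta_{t,j}-\delta_{t,j+1}$ starts at zero. Since $a_{j+1}=2a_j$, it satisfies
$$v_{t+1}=(1-a_{j+1})v_t+a_j\delta_{t,j}.$$
By Lemma 8 and Cauchy–Schwarz over $j$, these differences together contribute at most
$$\sqrt\Lambda\sum_{j<J}\Big(\frac{a_j}2\sum_t\mathbb E\|\delta_{t,j}\|^2\Big)^{1/2}\le J\sqrt{\Lambda S/2}.$$

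The fastest part also starts at zero, and
$$\delta_{t+1,J}=(1-a_J)\delta_{t,J}-(\eta g_t+\bar\delta_t)+\eta\xi_{t+1}.$$
By (3), $a_J\ge\frac12\min\{\eta,1/\tau\}$. If $a_J\ge\eta/2$, Lemmas 8 and 9 bound its contribution by $\sqrt{6\Lambda S}+\eta\Lambda$. If $a_J\ge1/(2\tau)$, Cauchy–Schwarz bounds it directly by
$$(\sigma^2T)^{1/2}(JS/a_J)^{1/2}\le\sqrt{2J\Lambda S}.$$

Because $\sqrt{2J}\le J/4+2$, we have $1+J/\sqrt2+\max\{\sqrt6,\sqrt{2J}\}\le J+7/2$. Hence

$$\Xi\le\sqrt\Lambda\big(D+\sqrt{W_T/a}+K\sqrt S\big)+\eta\Lambda,\qquad K=J+\tfrac72. \tag{10}$$

*Completion.* Substitute (10) into (9) and use
$$2\sqrt{6W_TS/a}\le\frac S4+\frac{24W_T}a,\qquad 2\eta K\sqrt{\Lambda S}\le\frac S4+4K^2\eta^2\Lambda,$$
$$2\eta\sqrt\Lambda\big(D+\sqrt{W_T/a}\big)\le D^2+\frac{W_T}a+2\eta^2\Lambda.$$
This gives

$$S\le6D^2+\frac{50W_T}a+8(K^2+1)\eta^2\Lambda. \tag{11}$$

Since $K^2+1\le(J+4)^2$, dividing by $a$ proves (5).

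*Case (a).* Here $X_t\mapsto X_t^+$ is a deterministic linear map. By Lemma 9, its squared operator norm is at most $1-a/3$. Therefore (8) gives
$$e_t=e_t^0+\eta\sum_{s<t}C_{t,s}\xi_{s+1},\qquad\|C_{t,s}\|_{\rm op}^2\le(1-a/3)^{t-1-s}.$$
The matrices $C_{t,s}$ are deterministic, and $e_t^0$ is the error of the noiseless run. Assumption 2 now yields
$$\mathbb E\|e_t\|^2\le\|e_t^0\|^2+3\eta\tau\sigma^2/\kappa .$$
Bounding $\sum_t\|e_t^0\|^2$ by (5) with $\sigma=0$ proves the claim.

*Case (b).* The first coordinate of $X_t^+$ is $\mathcal F_t$-measurable. Hence
$$\Xi=\sum_{t<T}\mathbb E\langle\xi_{t+1},\eta\xi_{t+1}-\Delta_t\rangle\le\eta\Lambda+\sqrt{\Lambda W_T}.$$
So (10), and therefore (11), holds with $K=0$. ∎

**Proof of Corollary 4.** The assumptions give $\ell\ge1$ and $\eta\le1/4$. The left side of (3) lies in $[1,4\ell^{2/3}\Gamma]$, so
$$L\le7+\tfrac23\log_2\ell+\log_2\Gamma\le7\ell.$$
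Since $\Lambda=\kappa^2WN_0^3$, the noise term in (5) is at most $98\,\ell^{4/3}WN_0^2$. The movement term is at most $800\,\ell^{4/3}WN_0^2$. ∎

## C Proof of the nonlinear lower bound

The noise will be a two-sided, antisymmetric convolution of orthonormal vectors. Its covariance is small because the two sides cancel at low frequencies. We construct contractions that mask one side at every point the learner is likely to query. The remaining side is logarithmically larger at low frequencies, and it conceals part of the target.

### C.1 Parameters

Let $N$ be the largest even integer not exceeding $\min\{T/2,\ \ell^{2/3}N_0/12\}$. Note that $T\ge N_0\ge\Gamma_0$ and $\kappa\le1/\Gamma_0$. If $\Gamma_0$ is large enough, then $\kappa\le1/4$ and

$$N\ge\tfrac12\min\{T/2,\ \ell^{2/3}N_0/12\}\ge N_0/4\ge4. \tag{12}$$

Set $b=\max\{\tau,\kappa N\}$, so that $N/b\ge\Gamma/4$. Define
$$\psi_r=(1-|r|/N)_+,\qquad h_r=\frac1{b+r}\quad(1\le r\le N),\qquad H=\sum_{r=1}^N\psi_rh_r .$$
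Keeping only the terms with $r\le N/2$ gives, for large $\Gamma_0$,
$$H\ge\frac12\log\Big(1+\frac N{4b}\Big)\ge\frac\ell4>2.$$
Next put
$$\theta=\sqrt{\frac{WN}{6T}},\qquad\gamma=\frac{2\kappa\theta N}H,\qquad w_r=2\kappa\theta\psi_r-\gamma h_r\quad(1\le r\le N).$$
Since $N^3\le\ell^2N_0^3/1728\le H^2N_0^3/108$,

$$\gamma^2=\frac{2\tau\sigma^2}{3H^2}\Big(\frac N{N_0}\Big)^3\le\frac{\tau\sigma^2}{162}. \tag{13}$$

We also have $\sum_{r=1}^N\psi_r^2\le N/3$ and $\sum_rh_r^2\le1/b$. Therefore

$$\begin{aligned}m&:=-\theta\sum_{r=1}^N\psi_rw_r-\sum_{r=1}^Nw_r^2\\&\ \ge\theta\gamma H-(2\kappa+4\kappa^2)\frac{\theta^2N}3-\frac{\gamma^2}b\ \ge\ \kappa\theta^2N\Big(1-\frac4{H^2}\Big)>0.\end{aligned} \tag{14}$$

Finally, let $R_0=\theta\sqrt N$ and $R=2R_0+2\|w\|/\kappa$, where $\|w\|$ is the Euclidean norm of $(w_r)$. Fix $\varepsilon>0$ with

$$\varepsilon\le\frac{R_0}{20},\qquad\varepsilon\|w\|(2R+2)<\frac m{2N^2}. \tag{15}$$

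### C.2 Targets, noise and maps

**Orthonormal families.** Index the standard basis $(\mathbf e_i)$ of $\mathbb R^n$, where $n=T+2N$, by $1-N\le i\le T+N$. List all signed permutation matrices of size $n$ as $P_0,\dots,P_{M-1}$. Apply Lemma 10 with this $M$ and $\varepsilon$. For each $k$, the vectors $v_{k,j}$ and $\sqrt{-1}\,v_{k,j}$ form a real orthonormal basis of $\mathbb C^p=\mathbb R^{2p}$.

Let $\Omega$ be the set of pairs $\omega=(k,v)$ with $v$ in the $k$th real basis. We work in the space
$$\mathcal X=\mathbb R^n\oplus(\mathbb R^n\otimes\mathbb R^{2p}).$$
Let $(\alpha_i)$ be the standard basis of the first summand, and put $\beta_i^\omega=P_k\mathbf e_i\otimes v$. These vectors have three properties.

1. For each $\omega$, the vectors $\alpha_i$ and $\beta_i^\omega$ together are orthonormal.
2. For $\omega\ne\omega'$, unit vectors in $\operatorname{span}(\beta^\omega_i)_i$ and $\operatorname{span}(\beta^{\omega'}_i)_i$ have inner product at most $\varepsilon$ in absolute value.
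3. For uniform $\omega$, the matrix $\mathbb E[\beta_i^\omega(\beta_j^\omega)^\top]$ vanishes if $i\ne j$. If $i=j$, it equals a fixed matrix $\Sigma$ of trace one.

The second property holds because the two spans are $\mathbb R^n\otimes v$ and $\mathbb R^n\otimes v'$. The third follows by averaging first over $v$ and then over $k$.

Identify $\mathcal X$ with a subspace of $\mathbb R^d$ through an isometry $U$, to be chosen later. The instance below is valid for every $U$.

**Targets.** With $\chi_t=\min\{1,(t-1)/N\}$, set
$$u_t=\chi_t\theta\sum_{|r|\le N}\psi_r\alpha_{t+r}.$$
Summing over all integers $r$, we have $\sum_r\psi_r^2\le N$ and $\sum_r(\psi_r-\psi_{r-1})^2=2/N$. Hence $u_1=0$, $\|u_t\|\le R_0$, and
$$\|u_{t+1}-u_t\|\le(1+\sqrt2)\,\theta/\sqrt N.$$
The squared variation is therefore at most $6\theta^2T/N=W$.

**Noise.** Draw $\omega\in\Omega$ and $\varsigma\in\{-1,1\}$ uniformly and independently. Set
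$$\xi_{t+1}=\varsigma\chi_t\gamma\sum_{r=1}^Nh_r(\beta^\omega_{t-r}-\beta^\omega_{t+r}).$$
This vector is centered, and $\|\xi_{t+1}\|^2\le2\gamma^2/b\le\sigma^2$ by (13).

For $\nu\in(0,\pi]$, we have
$$\Big|\sum_{r=1}^Nh_r\sin(r\nu)\Big|\le1+\pi.$$
Indeed, the terms with $r\le1/\nu$ total at most one, because $h_r\le1/r$. Abel summation bounds the remaining terms by $\nu/\sin(\nu/2)\le\pi$.

Write $\xi_{t+1}=\varsigma\sum_iA_{ti}\beta_i^\omega$. The matrix $A$ is a restriction of a convolution, with rows scaled by $\chi_t\le1$. The preceding bound on its Fourier multiplier gives $\|A\|_{\rm op}\le9\gamma$. By property 3,
$$\mathbb E\Big\|\sum_tC_t\xi_{t+1}\Big\|^2=\sum_i\Big\|\sum_tA_{ti}C_t\Sigma^{1/2}\Big\|_F^2\le81\gamma^2\sum_t\|C_t\|_{\rm op}^2.$$
Together with (13), this verifies Assumption 2.

**Maps.** For every $\omega'\in\Omega$, define
$$c_t^0=\chi_t\sum_{r=1}^Nw_r\alpha_{t+r},\qquad c_t^{\omega'}=\chi_t\sum_{r=1}^Nw_r\beta_{t+r}^{\omega'}.$$
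Let $\Pi_t$ be the projection onto the convex hull of $0$, $c_t^0$ and all the $c_t^{\omega'}$. Let $\varphi(x)$ equal one for $\|x\|\le R_0$ and zero for $\|x\|\ge R$, and let it be affine in $\|x\|$ in between. Set

$$F_t(x)=u_t+(1-2\kappa)(x-u_t)-\varphi(x)\Pi_t(x-u_t)-(1-\varphi(x))c_t^0. \tag{16}$$

These maps do not depend on the draw $(\omega,\varsigma)$, and $F_t(u_t)=u_t$.

To check contraction, write $Y=\Pi_t(x-u_t)$ and $Y'=\Pi_t(x'-u_t)$. Then
$$F_t(x)-F_t(x')=\big[(1-2\kappa)(x-x')-\varphi(x)(Y-Y')\big]-(\varphi(x)-\varphi(x'))(Y'-c_t^0).$$
Projections satisfy $\langle x-x',Y-Y'\rangle\ge\|Y-Y'\|^2$. Since $0\le\varphi\le2(1-2\kappa)$, the bracket has norm at most $(1-2\kappa)\|x-x'\|$. The last term has norm at most
$$\frac{2\|w\|}{R-R_0}\|x-x'\|\le\kappa\|x-x'\|.$$
Thus $F_t$ is $(1-\kappa)$-Lipschitz.

### C.3 What the responses reveal

Condition on $\omega$ and on $\varsigma=1$, and abbreviate $\beta_i=\beta_i^\omega$. Define the increasing subspaces
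$$\mathcal K_t=\operatorname{span}\big(\{\alpha_i,\beta_i:i\le t\}\cup\{\alpha_i-\beta_i:\text{all }i\}\big).$$
Let $\mathcal H_t$ be the orthogonal complement of $\mathcal K_t$ in $\mathcal X$.

The vector $s_t=c_t^\omega-c_t^0$ lies in $\mathcal K_t$. So does
$$\begin{aligned}o_t&:=2\kappa u_t-c_t^0+\xi_{t+1}\\&\ =\chi_t\Big[2\kappa\theta\sum_{r=-N}^0\psi_r\alpha_{t+r}+\gamma\sum_{r=1}^Nh_r(\beta_{t-r}+\alpha_{t+r}-\beta_{t+r})\Big].\end{aligned}$$

For $t\ge2$, the projection of $x-u_t$ onto the segment $[c_t^0,c_t^\omega]$ is $c_t^0+\lambda_t(x)s_t$. Since $\langle u_t+c_t^0,s_t\rangle=\chi_t^2m$, the coefficient is
$$\lambda_t(x)=\min\Big\{1,\Big(\frac{\langle x,s_t\rangle-\chi_t^2m}{\|s_t\|^2}\Big)_+\Big\}.$$
Put $\lambda_1=0$.

Call a point $x$ *uninformed at time $t$* if $\|x\|\ge R$, or if its projection onto $\mathcal H_t$ has norm at most $\varepsilon$.

**Lemma 11 (Responses at uninformed points).** If $x$ is uninformed at time $t$, then

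$$F_t(x)+\xi_{t+1}=(1-2\kappa)x+o_t-\varphi(x)\lambda_t(x)s_t. \tag{17}$$

*Proof.* For $t=1$ or $\|x\|\ge R$, this follows directly from (16). Otherwise, put $\hat c=c_t^0+\lambda_t(x)s_t$ and $z=x-u_t-\hat c$. It suffices to show that $\Pi_t(x-u_t)=\hat c$. For this, we must check that $\langle z,c-\hat c\rangle\le0$ for every generator $c$ of the convex hull. By the definition of $\hat c$, this inequality already holds for every $c$ on the segment.

The midpoint of the segment is
$$\bar c=\frac{\chi_t}2\sum_{r=1}^Nw_r(\alpha_{t+r}+\beta_{t+r}).$$
It lies in $\mathcal H_t$, so it is orthogonal to $s_t$. By (14),
$$\langle z,\hat c\rangle\ge\langle z,\bar c\rangle=\langle x,\bar c\rangle-\langle u_t,\bar c\rangle-\|\bar c\|^2\ge-\varepsilon\|w\|+\frac{\chi_t^2m}2 .$$

Now let $\omega'\ne\omega$. We have $\|z\|\le2R$. The component of $z$ in $\mathcal X$ that is orthogonal to all $\alpha_i$ and $\beta_i$ has norm at most $\varepsilon$. Property 2 therefore gives
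$$|\langle z,c_t^{\omega'}\rangle|\le\varepsilon\|w\|(2R+1).$$
Since $\chi_t\ge1/N$, condition (15) gives $\langle z,c-\hat c\rangle<0$ both for $c=c_t^{\omega'}$ and for $c=0$. ∎

### C.4 Random rotation and completion

**Proof of Theorem 5.** Draw the isometry $U$ uniformly and independently of everything else. Keep the conditioning of Section C.3, and also condition on the learner's internal randomness.

Consider a simulated run in which every query is answered by the right side of (17). In this run, the estimate and the queries of round $t$ depend on $U$ only through its restriction to $\mathcal K_t$.

Let $d_0=\dim\mathcal X$. Given that restriction, the image of $\mathcal H_t$ is a uniformly distributed subspace of dimension at most $d_0$, inside a space of dimension at least $d-d_0$. The expected squared projection onto it of a point of norm at most $R$ is at most $R^2d_0/(d-d_0)$. By Markov's inequality and a union bound, all estimates and queries in the simulated run are uninformed with probability at least
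$$1-\frac{(q+1)TR^2d_0}{\varepsilon^2(d-d_0)}.$$
This is at least $1/2$ once $d$ exceeds a threshold that does not depend on the learner. On this event, Lemma 11 and induction over the queries show that the simulated run and the actual run coincide.

For $t>N$, the projection of $u_t$ onto $\mathcal H_t$ is
$$\frac\theta2\sum_{r=1}^N\psi_r(\alpha_{t+r}+\beta_{t+r}).$$
Its norm is at least $R_0/4$, because $\sum_{r=1}^N\psi_r^2\ge N/8$. An uninformed estimate with $\|x_t\|<R$ is therefore at distance at least $R_0/4-\varepsilon\ge R_0/5$ from $u_t$. An estimate with $\|x_t\|\ge R$ is at distance at least $R_0$.

There are at least $T/2$ rounds with $t>N$, and $\varsigma=1$ has probability $1/2$. Averaging over $U$ gives
$$\mathbb E_U\,\mathcal E_T\ge\frac14\cdot\frac T2\cdot\frac{R_0^2}{25}=\frac{WN^2}{1200}.$$
Some fixed $U$ attains this bound. For that $U$ the maps are deterministic, and (12) completes the proof. ∎

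**Proof of Corollary 6.** Corollary 4 gives $\mathcal R\le900\,\ell^{4/3}WN_0^2$. Since $\|x_t^*\|^2\le(t-1)W$, always predicting zero gives $\mathcal R\le WT^2$.

If $\Gamma\ge\Gamma_0$, the lower bound is Theorem 5. If $\Gamma<\Gamma_0$, then $\ell$ is bounded by a universal constant, and we use the correlated Gaussian lower bound of Khodadadian (2026, Section 4.3).

That result concerns the scalar maps $x\mapsto(1-\kappa)x+\kappa x_t^*$ with $x_1^*=0$ and $W_T\le W$. The noise is centered Gaussian with covariance $\sigma^2\big(\frac{\tau-1}{\tau+1}\big)^{|s-t|}$, which satisfies Assumption 2. The result states that, if $T\ge16$ and $128\tau^3\le N_0^3\le T^3/4$, every estimator using one query per round has worst-case error at least $WN_0^2/8192$. This covers the remaining case. ∎

## D Proofs for the iteration without anchors

**Proof of Proposition 7(a).** Define $e_t$, $g_t$ and $\Delta_t$ as in Appendix B. Put
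$$Q_t=a\|e_t\|^2+\frac\eta2\|g_t\|^2,\qquad S=\sum_{t=1}^T\mathbb EQ_t.$$
By (7) and $\eta\le1/2$, we have $\|e_t-\eta g_t\|^2\le\|e_t\|^2-Q_t$. The argument leading to (9) now gives
$$S\le D^2+2\sqrt{W_TS/a}+2\eta\,\Xi.$$

Let $\alpha=\eta\sqrt\kappa\ge a$, and write
$$e_{t+1}=(1-\alpha)e_t+(\alpha e_t-\eta g_t-\Delta_t)+\eta\xi_{t+1}.$$
Cauchy–Schwarz gives $\|\alpha e_t-\eta g_t\|^2\le3\eta Q_t$. Hence, by Lemma 8,
$$\Xi\le\sqrt\Lambda\big(D+\kappa^{-1/4}\sqrt{3S}+\sqrt{W_T/a}\big)+\eta\Lambda.$$
Absorbing $S/4$ twice, as in the derivation of (11), yields
$$S\le4D^2+\frac{10W_T}a+(24\kappa^{-1/2}+8)\eta^2\Lambda.$$
Dividing by $a$ proves the claim. ∎

**Proof of Proposition 7(b).** We use a sinusoidal noise whose direction identifies its frequency. The map resonates with each frequency in the corresponding directions.

Let $\rho=1-2\kappa$, and choose $\varepsilon\in(0,1)$ with $\rho^2\frac{1+\varepsilon}{1-\varepsilon}\le(1-\kappa)^2$. Take the bases of Lemma 10 with $M=T$, and regard $\mathbb C^p$ as $\mathbb R^{2p}$. Put
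$$\nu_k=\frac{2\pi k}T,\qquad\zeta_k=e^{i\nu_k}-1+\eta,\qquad\mu_k=\rho\,\frac{\zeta_k}{|\zeta_k|}.$$

*The map.* Define $F(x)=\mu_kx$ on each complex line $\mathbb Cv_{k,j}$. On a single line, $F$ is $\rho$-Lipschitz. For $x$ and $y$ on different lines,
$$\|F(x)-F(y)\|^2\le\rho^2(1+\varepsilon)(\|x\|^2+\|y\|^2)\le(1-\kappa)^2\|x-y\|^2.$$
Kirszbraun's theorem states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. We thus obtain a $(1-\kappa)$-Lipschitz map $F$ on $\mathbb R^{2p}$ with fixed point zero.

*The noise.* Let $n=\lceil T/\tau\rceil$. The hypotheses imply $\tau\le T$, so $n\le2T/\tau$. Draw $k\in\{0,\dots,n-1\}$, $j\in\{0,\dots,p-1\}$ and $\phi\in\{\pm1,\pm i\}$ uniformly and independently. Set
$$\xi_{t+1}=\sigma\phi\,e^{i\nu_kt}v_{k,j}.$$
These vectors are centered and have norm $\sigma$.

If $k$ were uniform on $\{0,\dots,T-1\}$, both $\mathbb E\xi_s\xi_t^*$ and $\mathbb E\xi_s\xi_t^\top$ would vanish for $s\ne t$. The real vectors would then be uncorrelated, and Assumption 2 would hold with factor one. Restricting $k$ to $n$ values multiplies the expectation of any nonnegative quantity by at most $T/n\le\tau$. Thus Assumption 2 holds.

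*The error.* Starting from zero, the iterates remain on the line $\mathbb Cv_{k,j}$. With $\lambda=1-\eta+\eta\mu_k$, they are
$$x_t=\eta\sigma\,\frac{e^{i\nu_kt}-\lambda^{t-1}e^{i\nu_k}}{e^{i\nu_k}-\lambda}\,\phi\,v_{k,j}.$$
The event $\nu_k\le\eta\sqrt\kappa$ has probability at least $\tau\eta\sqrt\kappa/(4\pi)$. On this event,
$$|\zeta_k|^2=\eta^2+2(1-\eta)(1-\cos\nu_k)\le\eta^2(1+\kappa),$$
and therefore
$$|e^{i\nu_k}-\lambda|=|\zeta_k|-\eta\rho\le\tfrac52\eta\kappa.$$
Since $|\lambda|\le1-2\eta\kappa$ and $T\ge2/(\eta\kappa)$, at least $T/2$ rounds have $|\lambda|^{t-1}\le1/2$. In each of them, $\|x_t\|\ge\sigma/(5\kappa)$. Consequently,
$$\mathcal E_T\ge\frac{\tau\eta\sqrt\kappa}{4\pi}\cdot\frac T2\cdot\frac{\sigma^2}{25\kappa^2}\ge\frac{\eta\tau\sigma^2T}{630\,\kappa^{3/2}}. \qquad ∎$$
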